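\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
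\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}\newcommand{\one}{\mathbf{1}}\newcommand{\bxi}{\boldsymbol{\xi}}

\title{\bf Row Placement in Network Flows that Solve Linear Equations: Rates beyond the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ``consensus + projection'' and ``projection consensus'' flows solve a consistent equation $\bz=\bH\by$ whose $N$ unit rows are spread over $N$ nodes. Let $\bH$ have full column rank $m\ge3$ and put $\sigma=\lambda_{\min}(\bH\T\bH)/N$. On a fixed connected undirected graph, the worst-case rate is of the order of $\sigma$ times the smaller of the spectral gap and the projection gain. We show that the gap is the price of a poor placement of the rows. For every such equation and graph, the rows can be placed, with repetition and at most $24$ per node, so that a conductance at the scale of $m$ nodes takes over the role of the gap. With unit weights and gain the rate is then at least $\sigma/(96m)$ whatever the size of the graph, and at least a constant times $\sigma$ on three-dimensional tori. On every weighted graph the conductance bound is sharp for worst-case equations, up to constant factors in the rate and the scale, when $m$ exceeds a constant and divides $N$. If the leverage scores are small enough, a permutation of the rows suffices, and a random one loses only logarithms. We also treat random placements on switching graphs and, for small leverage scores, least squares. The main tool is the solution of the Kadison--Singer problem.
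\end{abstract}

\section{Introduction}

Nodes that each know one convex set can find a common point by combining local averaging with projections \cite{nop,sjh}. When the sets are the hyperplanes of a linear equation, this gives simple distributed solvers \cite{mlm,ammh,lmnb}; see \cite{ws} for a recent survey. Shi, Anderson and Helmke \cite{sah} proved that two such flows converge under weak assumptions on a switching graph. They left tight estimates of the rate open, and observed that even on a fixed graph the rate depends jointly on the Laplacian and on the hyperplanes.

The standard estimate multiplies the conditioning $\sigma$ of the equation by the spectral gap $\lambda_2$ of the graph, and it cannot be improved in general (Proposition \ref{prop:given}). Accelerated methods take the square root of such a product, which is optimal for worst-case local objectives \cite{scaman}. These bounds make large sparse networks look like poor solvers: a cycle has $\lambda_2\asymp N^{-2}$, and a three-dimensional torus has $\lambda_2\asymp N^{-2/3}$.

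The rate, however, has a third ingredient, namely which node holds which row. We ask how fast a given network can solve a given equation when this choice is made well, or at random. The answer is a scalar eigenvalue $\Lambda(\nu)=\lambda_{\min}(\bL+\sigma\bC_\nu)$. Here $\bL$ is the Laplacian, and the diagonal matrix $\bC_\nu$ records the conductance of the graph around each node at the scale of $\nu$ nodes. For equations of full column rank our results are the following.

\begin{itemize}
\item On any fixed connected undirected graph, any consistent equation can be placed with $b$ rows per node, repetitions allowed, so that the flows have rate at least $\Lambda(12m/b)/48$, provided $1<12m/b<N$. If $m>4b$ and $m$ divides $N$, some equation with the same $m$ and $\sigma$ admits no placement with rate above $25b\,\Lambda(m/(4b))$. The relevant scale is thus the number of unknowns.

\item If all leverage scores are below an absolute constant, a permutation achieves a bound of the same form, with the coherence of $\bH$ in place of $m$. If they are below a small multiple of $1/\log N$, a random permutation does so up to logarithms. The resulting rate depends on $N$ only through $\log^2N$, also on balanced, uniformly jointly connected switching graphs with bounded weighted degrees. For independently drawn rows we bound the error of the ``projection consensus'' flow on arbitrary switching digraphs.

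\item With small leverage scores and a fixed undirected graph, a good permutation lets the network compute least squares solutions in a number of rounds in which, up to logarithms, $\lambda_2^{-1/2}$ is added to the conditioning term instead of multiplying it.
\end{itemize}

The matrix $\bC_\nu$ is the largest weighting under which no single node matters much. That no node matters much allows us to use the method of Marcus, Spielman and Srivastava \cite{mss}. That the weighting is the largest one supplies test functions for the converse. For permutations we prove a selection lemma of Kadison--Singer type for perfect matchings.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:exact} treats consistent equations and Section \ref{sec:ls} least squares. Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusions} concludes.

\subsection*{Notation and Terminology}

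We write $\|\cdot\|$ for the Euclidean and operator norms, $\succeq$ for the semidefinite order, $\be_i$ for coordinate vectors and $\one$ for the all-ones vector. Scalar functions on the nodes are identified with vectors in $\R^N$; inequalities, maxima and minima between them are entrywise. The symbol $\asymp$ means equality up to constant factors.

\section{Problem Definition}\label{sec:problem}

\subsection{Linear Equations}

Consider $\bz=\bH\by$, where $\bH\in\R^{N\times m}$ has rank $m$ and rows $\bh_1\T,\dots,\bh_N\T$ of unit length, and $N\ge2$. Until Section \ref{sec:ls} the equation has a solution $\by^\star$. Put
\[
\bS=\frac1N\bH\T\bH,\qquad \sigma=\lambda_{\min}(\bS),\qquad \mu=\max_r\,\bh_r\T\bS^{-1}\bh_r .
\]
We call $\mu$ the \emph{coherence}; $\mu/N$ is the largest leverage score. The average of $\bh_r\T\bS^{-1}\bh_r$ over $r$ is $m$, so $m\le\mu\le1/\sigma$.

A \emph{$b$-placement} gives each of $N$ nodes at most $b$ of the pairs $(\bh_r,z_r)$. A row may be used several times or not at all. A \emph{permutation} $\pi$ is the $1$-placement that gives row $\pi(i)$ to node $i$. Let $\mathcal P_i$ be the projection onto the solution set of the rows at node $i$. Let $\bJ_i$ be the orthogonal projector onto their span, and $\bJ=\mathrm{diag}(\bJ_1,\dots,\bJ_N)$.

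\subsection{Network Communication Structures}

Node $i$ hears node $j$ with weight $a_{ij}\ge0$. Except in Theorems \ref{thm:switch} and \ref{thm:range}, the weights are constant and symmetric and the graph is connected. Its Laplacian is $\bL$, with smallest positive eigenvalue $\lambda_2$. For a scalar or vector function on the nodes put
\[
\cE(\bx)=\frac12\sum_{i,j}a_{ij}\|\bx_i-\bx_j\|^2 .
\]
The effective resistance between $i$ and $j$ is the maximum of $(f_i-f_j)^2/\cE(f)$ over nonconstant $f$. For $1<s\le N$, let $R(s)$ be the least number such that every node has at least $s$ nodes, itself included, within resistance $R(s)$. If the edges of weight at least $\alpha$ form a connected graph, then $R(s)\le s/\alpha$, since resistance is at most $1/\alpha$ times the distance in that graph.

\subsection{Distributed Flows}

The two flows of \cite{sah}, with the consensus gain absorbed into the weights, are
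\begin{align}
\dot\bx_i&=\sum_ja_{ij}(\bx_j-\bx_i)+\gamma\big(\mathcal P_i(\bx_i)-\bx_i\big),\label{eq:cp}\\
\dot\bx_i&=\sum_ja_{ij}\big(\mathcal P_i(\bx_j)-\mathcal P_i(\bx_i)\big),\qquad \bx_i(0)=\mathcal P_i(\bx_i(0)).\label{eq:pc}
\end{align}
We treat the ``projection consensus'' flow (\ref{eq:pc}) as the case $\gamma=\infty$ of the ``consensus + projection'' flow (\ref{eq:cp}), so $\gamma\in(0,\infty]$. With $\infty\cdot0=0$, define
\[
Q(\bx)=\cE(\bx)+\gamma\|\bJ\bx\|^2,\qquad \lambda=\min_{\|\bx\|=1}Q(\bx).
\]
The error $\bxi=\bx-\one\otimes\by^\star$ follows the gradient flow of $Q/2$, on $\ker\bJ$ if $\gamma=\infty$. Hence $\|\bxi(t)\|\le e^{-\lambda t}\|\bxi(0)\|$, with equality for some nonzero initial error. We call $\lambda$ the \emph{rate} of the placement.

\begin{definition}
Let $1<\nu<N$. A positive diagonal matrix $\bC=\mathrm{diag}(c_1,\dots,c_N)$ is \emph{$\nu$-admissible} if
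\begin{equation}\label{eq:adm}
c_i\le\gamma\quad\text{and}\quad c_i\big[(\bL+\bC/\nu)^{-1}\big]_{ii}\le1\qquad\text{for all }i.
\end{equation}
The largest such matrix, which exists by Lemma \ref{lem:C}, is the \emph{conductance at scale $\nu$} and is denoted $\bC_\nu$. We set
\[
\Lambda(\nu)=\lambda_{\min}(\bL+\sigma\bC_\nu).
\]
\end{definition}

\subsection{Discussions}

\subsubsection{An Electrical Picture}

Tie each node $j$ to the ground by a conductance $c_j/\nu$. For $\bC=\bC_\nu$, the effective conductance from node $i$ to the ground, capped at $\gamma$, is again $c_i$. When $\gamma=\infty$, a current injected at a node therefore sends the fraction $1/\nu$ through that node's own tie, as if it spread over $\nu$ nodes. The matrix $\bC_\nu$ does not depend on the equation.

\subsubsection{Relation with Previous Work}

Grouping and repetition of rows are already allowed in \cite{sah}. The influence of topology on such solvers is studied in \cite{cao}. For a quantum version of the flow, \cite{jrws} finds a correction to the large-gain rate that couples topology and row placement. In decentralized learning the spectral gap is known to be pessimistic when the nodes have similar objectives \cite{vhj}, and topologies have been designed so that neighborhoods are representative of the data \cite{bkl}. Here the graph and the gain are prescribed, and each local objective has bounded rank, so no node resembles the whole.

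Capacities govern eigenvalues in domains with many small holes \cite{rt}, and effective resistance has been combined with \cite{mss} to obtain spectrally thin trees \cite{ho}. Both ideas inform our approach. We know of no earlier determination of the best rate over placements.

\section{Exact Solutions}\label{sec:exact}

\subsection{Best Placements}

We first record the baseline. Part (i) is the standard estimate.

\begin{proposition}\label{prop:given}
(i) Every permutation has $\frac14\sigma\min\{\gamma,\lambda_2\}\le\lambda\le\gamma\sigma$.

(ii) There is a square $\bH$ for which every permutation, on every graph, has $\lambda\le2\sigma\lambda_2$.
\end{proposition}

The next two theorems are the main result.

\begin{theorem}\label{thm:main}
Let $1<\nu<N$ and let $b\ge12m/\nu$ be an integer. For every $\bH$ there is a $b$-placement with
\[
\lambda\ge\Lambda(\nu)/48 .
\]
\end{theorem}

\begin{theorem}\label{thm:converse}
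Let $m>4b$ divide $N$, and let $0<\sigma\le1/m$. There is an $\bH$ with these parameters and with $\mu=m$ such that, on every graph, every $b$-placement has
\[
\lambda\le25\,b\,\Lambda\big(m/(4b)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:res}
If $m\ge3$, some $24$-placement has
\[
\lambda\ge\frac{\sigma}{48}\min\Big\{\gamma,\frac1{2R(m)}\Big\}.
\]
In particular $\lambda\ge\sigma/(96m)$ if $\gamma$ and all edge weights are at least one. If $N\ge24m$, some $1$-placement satisfies the displayed bound with $R(24m)$ in place of $R(m)$.
\end{corollary}

Corollary \ref{cor:res} applies in particular to the square equation of Proposition \ref{prop:given}(ii). Adding rows to a node can only increase $Q$, so each node may also keep a row that it held originally.

\subsection{Placements without Repetition}

By Proposition \ref{prop:given}(ii), permutations alone need some assumption on $\bH$. Small leverage scores are enough.

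\begin{theorem}\label{thm:perm}
Suppose $\nu:=10^5\mu<N$. There is a permutation for which
\begin{equation}\label{eq:op}
Q(\bx)\ge10^{-10}\,\bx\T(\bL\otimes\bI+\bC_\nu\otimes\bS)\bx\qquad\text{for all }\bx .
\end{equation}
In particular $\lambda\ge10^{-10}\Lambda(\nu)$.
\end{theorem}

\begin{theorem}\label{thm:random}
Let $\mu<\nu<N$. With probability at least $1-Nm\,e^{-\nu/(120\mu)}$, a uniformly random permutation has
\[
\lambda\ge\frac{\mu}{2\nu}\Lambda(\nu).
\]
\end{theorem}

\subsection{Switching Graphs}

Now let the weights $a_{ij}(t)$ be bounded, measurable, possibly asymmetric, and fixed before the placement is drawn. They are \emph{balanced} if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$. Following \cite{sah}, they are \emph{$\delta$-UJSC with window $T$} if, on every interval of length $T$, the arcs whose weights have integral at least $\delta$ form a strongly connected digraph.

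\begin{theorem}\label{thm:switch}
Let the weights be balanced and $\delta$-UJSC with window $T$, and let $\sum_ja_{ij}(t)\le\Delta$. Put $\beta=2\Delta+\gamma$ for (\ref{eq:cp}) and $\beta=2\Delta$ for (\ref{eq:pc}). Let $0<p<1$ and suppose $\nu:=120\mu\log(2Nm/p)\le N/2$. Draw a uniformly random permutation. For each integer $n\ge1$, with probability at least $1-p$, all trajectories satisfy $\|\bxi(nT)\|\le e^{-\rho nT}\|\bxi(0)\|$, where
\[
\rho=\frac{\mu\sigma}{4\nu(1+\beta T)^2}\min\Big\{\gamma,\frac{\delta}{8\nu T}\Big\}.
\]
\end{theorem}

With $\gamma,\delta,T,\Delta$ and $p$ fixed, $\rho\asymp\sigma/(\mu\log^2N)$.

For general weights, start a walk at node $i$ at time $t$ and run it backward to time $0$, jumping from $k$ to $j$ at rate $a_{kj}(s)$ at time $s$. Let $n_i(t)$ be the number of distinct nodes it visits.

\begin{theorem}\label{thm:range}
Let each node draw one row uniformly and independently, and run (\ref{eq:pc}) from $\bx_j(0)=\mathcal P_j(0)$. Then
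\[
\E\|\bx_i(t)-\by^\star\|^2\le\E\big[(1-\sigma)^{n_i(t)}\big]\,\|\by^\star\|^2 .
\]
If $\bH$ consists of equally many copies of each coordinate row, then $\E[\by^\star-\bx_i(t)]=\E[(1-\sigma)^{n_i(t)}]\,\by^\star$.
\end{theorem}

\subsection{Discussion: Sharpness and Construction}

For bounded $b$, Theorems \ref{thm:main} and \ref{thm:converse} agree up to constant factors in the rate and in the scale. This is sharpness for the worst equation with given $m$ and $\sigma$; a particular equation may allow more. If $2\nu\le N$ and $\gamma\le1/(2R(2\nu))$, then $\bC_\nu=\gamma\bI$ by Lemma \ref{lem:C}. In that case Theorem \ref{thm:perm} is within a constant factor of the ceiling $\gamma\sigma$ for every equation that it covers.

Theorems \ref{thm:main} and \ref{thm:perm} are existence statements. Their placements depend on $\bH$, the graph and $\gamma$, but not on $\bz$. We do not count the cost of distributing the rows, and we have not optimized the constants. The random placement uses no knowledge of the equation or the graph. It arises by itself when the rows at the nodes are exchangeable, for instance independent and identically distributed.

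\subsection{Preliminaries and Auxiliary Lemmas}

\subsubsection{Two Results on Sums of Matrices}

\noindent{\bf Fact A} (Kyng, Luh and Song \cite{kls}). Let $\zeta_k$ be independent real random variables with finite support, and let $\bu_k$ be fixed vectors. Some outcome satisfies
\[
\Big\|\sum_k(\zeta_k-\E\zeta_k)\bu_k\bu_k\T\Big\|\le4\,\Big\|\sum_k\mathrm{Var}(\zeta_k)\|\bu_k\|^2\bu_k\bu_k\T\Big\|^{1/2}.
\]

\noindent{\bf Fact B} (Mackey et al.\ \cite[Corollary 10.3]{mackey}). Let $\bA_{ir}$, $1\le i,r\le N$, be symmetric $d\times d$ matrices with sum zero and norms at most $K$. Put $v=\|\frac1N\sum_{i,r}\bA_{ir}^2\|$. For a uniformly random permutation $\pi$ and $t\ge0$,
\[
\mathbb P\Big\{\lambda_{\max}\Big(\sum_i\bA_{i\pi(i)}\Big)\ge t\Big\}\le d\exp\Big(\frac{-t^2}{12v+4\sqrt2Kt}\Big).
\]

\subsubsection{Key Lemmas}

\begin{lemma}\label{lem:C}
There is a largest $\nu$-admissible matrix $\bC_\nu$, and at each node it satisfies one of the inequalities (\ref{eq:adm}) with equality. If $2\nu\le N$, then $\bC_\nu\succeq\min\{\gamma,1/(2R(2\nu))\}\,\bI$.
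\end{lemma}
{\it Proof.} As $c\to0$ we have $c[(\bL+c\bI/\nu)^{-1}]_{ii}\to\nu/N<1$, so admissible matrices exist. They are bounded, because $[(\bL+\bC/\nu)^{-1}]_{ii}\ge1/(L_{ii}+c_i/\nu)$ gives
\begin{equation}\label{eq:cbound}
c_i\le\nu L_{ii}/(\nu-1).
\end{equation}
The diagonal of $(\bL+\bC/\nu)^{-1}$ does not increase when $\bC$ increases. Hence the entrywise maximum of two admissible matrices is admissible. The admissible matrices above a fixed one form a compact set, and its element of largest trace is therefore the largest admissible matrix. If both inequalities were strict at $i$, we could increase $c_i$ slightly.

For the last claim put $R=R(2\nu)$ and $c=\min\{\gamma,1/(2R)\}$. Averaging $|f_i|\le|f_j|+\sqrt{R\,\cE(f)}$ over at least $2\nu$ nodes $j$ gives $|f_i|\le\|f\|/\sqrt{2\nu}+\sqrt{R\,\cE(f)}$. By the Cauchy--Schwarz inequality,
\[
f_i^2\le\Big(\frac1{2c}+R\Big)f\T(\bL+c\bI/\nu)f\qquad\text{for all }f.
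\]
Thus $c[(\bL+c\bI/\nu)^{-1}]_{ii}\le\frac12+cR\le1$, and $c\bI$ is admissible. \hfill$\square$

\medskip
From now on $c_i$ denotes the entries of $\bC_\nu$. For $0<\epsilon\le1$ put
\[
\bB_\epsilon=\bL\otimes\bI+\epsilon\,\bC_\nu\otimes\bS,\qquad\text{so that}\qquad\bB_\epsilon\succeq\epsilon\bB_1\succeq\epsilon\Lambda(\nu)\bI .
\]

\begin{lemma}\label{lem:lev}
For every node $i$ and every unit vector $\bh\in\R^m$,
\[
\epsilon c_i\,(\be_i\otimes\bh)\T\bB_\epsilon^{-1}(\be_i\otimes\bh)\le\epsilon+\bh\T\bS^{-1}\bh/\nu .
\]
\end{lemma}
{\it Proof.} In an orthonormal eigenbasis of $\bS$ with eigenvalues $s_l$, the matrix $\bB_\epsilon$ is the direct sum of the matrices $\bL+\epsilon s_l\bC_\nu\succeq\min\{1,\epsilon\nu s_l\}(\bL+\bC_\nu/\nu)$. By (\ref{eq:adm}),
\[
\epsilon c_i\big[(\bL+\epsilon s_l\bC_\nu)^{-1}\big]_{ii}\le\epsilon+1/(\nu s_l).
\]
Multiply by the square of the $l$-th coordinate of $\bh$ and sum over $l$. \hfill$\square$

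\medskip
The next lemma is a version for the smallest eigenvalue of the main theorem of \cite{mss}. It follows from the same method with a lower barrier, as in \cite{bss}. We claim no novelty for it, and give a proof in the Appendix.

\begin{lemma}\label{lem:select}
Let $\bA_0\succeq0$, and let $\bw_1,\dots,\bw_n$ be independent random vectors with finite support. Suppose $\bB=\bA_0+\sum_k\E\bw_k\bw_k\T$ is invertible and $\E\,\bw_k\T\bB^{-1}\bw_k\le1/6$ for all $k$. Then some outcome satisfies $\bA_0+\sum_k\bw_k\bw_k\T\succeq\bB/4$.
\end{lemma}

A permutation constrains both the nodes and the rows, so its choices are not independent. We first thin the set of possible pairs to bounded degree, and then impose the two constraints in turn.

\begin{lemma}\label{lem:match}
Let $N\ge400$ and $\bA_0\succeq0$. Suppose the vectors $\bv_{ir}$, $1\le i,r\le N$, satisfy
\[
\bA_0+\frac1N\sum_{i,r}\bv_{ir}\bv_{ir}\T=\bI,\qquad\|\bv_{ir}\|^2\le2\cdot10^{-5}.
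\]
Then some permutation $\pi$ satisfies $\bA_0+\sum_i\bv_{i\pi(i)}\bv_{i\pi(i)}\T\succeq\bI/28800$.
\end{lemma}
{\it Proof.} For a set $F$ of pairs write $\bV(F)=\sum_{(i,r)\in F}\bv_{ir}\bv_{ir}\T$.

\noindent{\bf Step 1.} Form the stacked vectors $\bu_{ir}=\frac1{20}(\bv_{ir},\be_i,\be_r)$, and let $\zeta_{ir}$ be independent Bernoulli variables with mean $400/N$. The positive semidefinite matrix $\sum(\E\zeta_{ir})\bu_{ir}\bu_{ir}\T$ has diagonal blocks $\bI-\bA_0$, $\bI$ and $\bI$, so its norm is at most $3$. Also $\|\bu_{ir}\|^2\le2.01/400$. The right side in Fact A is thus at most $4\sqrt{6.03/400}<1/2$. Let $F_0$ be the set of pairs with $\zeta_{ir}=1$ in the outcome that Fact A provides. The first diagonal block gives $\bA_0+\bV(F_0)/400\succeq\bI/2$. The other two show that each $i$ and each $r$ lies in at most $600$ pairs of $F_0$.

\noindent{\bf Step 2.} Independently for each $r$, choose one of its pairs in $F_0$, each with probability $1/600$. With the remaining probability choose none, which corresponds to the zero vector. The matrix $\bB$ of Lemma \ref{lem:select} is $\bA_0+\bV(F_0)/600\succeq\bI/3$, so the lemma applies. It gives $F_1\subseteq F_0$ that uses each $r$ at most once and has $\bA_0+\bV(F_1)\succeq\bI/12$.

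\noindent{\bf Step 3.} Do the same for each $i$ within $F_1$. Now $\bB=\bA_0+\bV(F_1)/600\succeq\bI/7200$, and $7200\cdot2\cdot10^{-5}<1/6$. Lemma \ref{lem:select} gives a matching $F_2$ with $\bA_0+\bV(F_2)\succeq\bI/28800$. Any permutation that extends $F_2$ will do. \hfill$\square$

\subsection{Proofs of Statements}

\subsubsection{Proof of Proposition \ref{prop:given}}

(i) Write $\bx=\one\otimes\by+\bw$ with $\sum_i\bw_i=0$. Then $\lambda_2\|\bw\|^2\le\cE(\bx)$, and
\[
\sigma N\|\by\|^2\le\|\bJ(\one\otimes\by)\|^2\le(\|\bJ\bx\|+\|\bw\|)^2\le(1/\gamma+1/\lambda_2)\,Q(\bx).
\]
Since $\|\bx\|^2=N\|\by\|^2+\|\bw\|^2$ and $\sigma\le1$, the lower bound follows. For the upper bound take $\bw=0$ and $\bS\by=\sigma\by$.

(ii) Take $\bH$ square with $\bH\bH\T=(\bI+\one\one\T)/2$. Then $\sigma=1/(2N)$. This Gram matrix is invariant under permutations, so we may assume that node $i$ holds row $i$. Let $\phi$ be a unit eigenvector of $\bL$ for $\lambda_2$. Put $\by=\bH^{-1}\phi$ and $\bv=\bH^{-1}\one$, so that $\|\by\|^2=2$ and $\|\bv\|^2\le2$. The vector with entries $\bx_i=\by-\phi_i\bv$ has $\bJ\bx=0$, $\cE(\bx)\le2\lambda_2$ and $\|\bx\|^2\ge2N$. \hfill$\square$

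\subsubsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:res}}

Suppose node $i$ holds the rows $r(i,1),\dots,r(i,b)$. Each of them satisfies $|\bh_{r(i,k)}\T\bx_i|\le\|\bJ_i\bx_i\|$, and $\epsilon c_i\le\gamma$. Hence
\begin{equation}\label{eq:compare}
Q(\bx)\ge\cE(\bx)+\sum_i\frac{\epsilon c_i}{b}\sum_{k=1}^b\big(\bh_{r(i,k)}\T\bx_i\big)^2 .
\end{equation}
Take $\epsilon=1/12$, draw the $r(i,k)$ uniformly and independently, and put $\bw_{ik}=\sqrt{\epsilon c_i/b}\;\be_i\otimes\bh_{r(i,k)}$. Then $\bL\otimes\bI+\sum\E\bw_{ik}\bw_{ik}\T=\bB_\epsilon$. By Lemma \ref{lem:lev},
\[
\E\,\bw_{ik}\T\bB_\epsilon^{-1}\bw_{ik}\le\frac1b\Big(\epsilon+\frac m\nu\Big)\le\frac16 .
\]
Lemma \ref{lem:select} gives an outcome for which the right side of (\ref{eq:compare}) is at least $\bx\T\bB_\epsilon\bx/4\ge\Lambda(\nu)\|\bx\|^2/48$ for all $\bx$. This proves the theorem. The corollary follows from Lemma \ref{lem:C} with $(b,\nu)=(24,m/2)$ and $(b,\nu)=(1,12m)$. \hfill$\square$

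\subsubsection{Proof of Theorem \ref{thm:converse}}

Let $\bu=\one/\sqrt m\in\R^m$ and $\bP=\bI-\bu\bu\T$, and let $\alpha=\sqrt{(1-\sigma)/(1-1/m)}\ge1$. Let $\bH$ consist of $N/m$ copies of each of the unit vectors
\[
\bh_r=\alpha\bP\be_r+\sqrt\sigma\,\bu,\qquad r=1,\dots,m .
\]
Then $\bS=(\alpha^2/m)\bP+\sigma\bu\bu\T$ has smallest eigenvalue $\sigma$, and $\bh_r\T\bS^{-1}\bh_r=m$. Fix a $b$-placement. Put $\nu=m/(4b)$ and $\bG=(\bL+\bC_\nu/\nu)^{-1}$. As the inverse of a positive definite matrix with nonpositive off-diagonal entries, $\bG$ is entrywise nonnegative. By the Perron--Frobenius theorem, $\bL+\sigma\bC_\nu$ has a unit eigenvector $f>0$ for $\Lambda(\nu)$. We shall correct $f\otimes\bu$ so that it nearly satisfies the rows at every node.

\medskip
\noindent{\bf Step 1: a potential for each node.} Let $U=\{j:c_j<\gamma\}$, which contains every node if $\gamma=\infty$. For $j\in U$ we have $c_jG_{jj}=1$ by Lemma \ref{lem:C}. The function $\phi_j=c_jf_j\bG\be_j\ge0$ then satisfies
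\[
\phi_j(j)=f_j,\qquad\cE(\phi_j)\le\phi_j\T\bG^{-1}\phi_j=c_jf_j^2 .
\]
Since $\sigma\nu\le1/4$, we have $\bG^{-1}f=\Lambda(\nu)f+(1/\nu-\sigma)\bC_\nu f\ge\frac3{4\nu}\bC_\nu f$. Applying $\bG$ gives
\begin{equation}\label{eq:overlap}
\sum_{j\in U}\phi_j\le\bG\bC_\nu f\le\frac{m}{3b}f .
\end{equation}

\noindent{\bf Step 2: a potential for each row.} Let $U_r$ be the set of nodes in $U$ that hold a copy of $\bh_r$. With the maximum over the empty set taken to be zero, define
\[
p_r=\min\Big\{f,\ \max_{j\in U_r}\phi_j\Big\},\qquad q=\frac1m\sum_{r=1}^mp_r .
\]
Then $0\le p_r\le f$, and $p_r=f$ on $U_r$. Each node lies in at most $b$ of the sets $U_r$, so (\ref{eq:overlap}) gives $q\le f/3$. Across an edge, a maximum or minimum of functions changes by no more than the largest change among them. Together with convexity this yields
\begin{equation}\label{eq:energy}
m\,\cE(q)\le\sum_r\cE(p_r)\le m\,\cE(f)+b\sum_{j\in U}c_jf_j^2 .
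\end{equation}

\noindent{\bf Step 3: centering.} Put $g_r=\psi(f,p_r,q)$, where $\psi(f,p,q)=f(p-q)/(f-q)$. Then
\[
\sum_rg_r=0,\qquad g_r=f\ \text{ on }U_r,\qquad|f-g_r|=\frac{f(f-p_r)}{f-q}\le\frac32f .
\]
On the convex set $\{f>0,\ 0\le p\le f,\ 0\le q\le f/3\}$ we have
\[
|\partial_f\psi|=\frac{q|p-q|}{(f-q)^2}\le\frac12,\qquad|\partial_p\psi|=\frac f{f-q}\le\frac32,\qquad|\partial_q\psi|=\frac{f(f-p)}{(f-q)^2}\le\frac94 .
\]
So $\|\nabla\psi\|^2\le8$, and $\cE(g_r)\le8(\cE(f)+\cE(p_r)+\cE(q))$. By (\ref{eq:energy}),
\begin{equation}\label{eq:genergy}
\sum_r\cE(g_r)\le24m\,\cE(f)+16b\sum_{j\in U}c_jf_j^2 .
\end{equation}

\noindent{\bf Step 4: the test vector.} Put $\bx_i=f_i\bu-(\sqrt\sigma/\alpha)\sum_rg_r(i)\be_r$. The second term is orthogonal to $\bu$. Hence $\|\bx\|\ge1$,
\[
\cE(\bx)\le\cE(f)+\sigma\sum_r\cE(g_r),\qquad\bh_r\T\bx_i=\sqrt\sigma\,\big(f_i-g_r(i)\big).
\]
It follows that $\bJ_i\bx_i=0$ for $i\in U$. For $i\notin U$ we have $c_i=\gamma$. The distinct rows at such a node have Gram matrix $\alpha^2\bI-(\alpha^2/m-\sigma)\one\one\T\succeq(1-b/m)\bI\succeq\frac34\bI$, so $\|\bJ_i\bx_i\|^2\le\frac43\cdot b\cdot\frac94\sigma f_i^2=3b\sigma f_i^2$. Using (\ref{eq:genergy}) and $\sigma m\le1$, we conclude that
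\[
\lambda\le Q(\bx)\le25\,\cE(f)+16b\,\sigma\sum_ic_if_i^2\le25b\,\Lambda(\nu).
\]
This proves Theorem \ref{thm:converse}. \hfill$\square$

\subsubsection{Proof of Theorems \ref{thm:perm} and \ref{thm:random}}

Take $\epsilon=\mu/\nu$, and put
\[
\bv_{ir}=\sqrt{\epsilon c_i}\,\bB_\epsilon^{-1/2}(\be_i\otimes\bh_r),\qquad\bA_0=\bB_\epsilon^{-1/2}(\bL\otimes\bI)\bB_\epsilon^{-1/2},\qquad\bV=\frac1N\sum_{i,r}\bv_{ir}\bv_{ir}\T .
\]
Then $\bA_0+\bV=\bI$, and $\|\bv_{ir}\|^2\le2\epsilon$ by Lemma \ref{lem:lev}. By (\ref{eq:compare}) with $b=1$, a permutation with $\bA_0+\sum_i\bv_{i\pi(i)}\bv_{i\pi(i)}\T\succeq\theta\bI$ satisfies $Q(\bx)\ge\theta\epsilon\,\bx\T\bB_1\bx$.

For Theorem \ref{thm:perm} we have $\epsilon=10^{-5}$, and Lemma \ref{lem:match} gives $\theta=1/28800$.

For Theorem \ref{thm:random}, apply Fact B to $\bA_{ir}=\bV/N-\bv_{ir}\bv_{ir}\T$ with $d=Nm$. These matrices sum to zero. Each is a difference of two positive semidefinite matrices of norm at most $2\epsilon$, so we may take $K=2\epsilon$. Moreover
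\[
\frac1N\sum_{i,r}\bA_{ir}^2=\frac1N\sum_{i,r}\|\bv_{ir}\|^2\bv_{ir}\bv_{ir}\T-\frac{\bV^2}{N}\preceq2\epsilon\bI .
\]
With $t=1/2$, we find that $\theta=1/2$ fails with probability at most $Nm\,e^{-1/(120\epsilon)}$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:switch}}

We use the window argument familiar from persistent excitation \cite{anderson}. Let $Q_t$ be the form $Q$ built from the weights at time $t$, restricted to $\ker\bJ$ for (\ref{eq:pc}). Balance and the Cauchy--Schwarz inequality give
\[
\frac d{dt}\|\bxi\|^2=-2Q_t(\bxi),\qquad\|\dot\bxi\|^2\le\beta Q_t(\bxi),\qquad Q_t(\bx)\le\beta\|\bx\|^2 .
\]
Let $I_k$ be the integral of $Q_t(\bxi(t))$ over $[kT,(k+1)T]$. On this window $\|\bxi(t)-\bxi(kT)\|^2\le\beta TI_k$. By the triangle inequality,
\[
\int_{kT}^{(k+1)T}Q_t(\bxi(kT))\,dt\le(1+\beta T)^2I_k .
\]
The left side is at least $T\lambda^{(k)}\|\bxi(kT)\|^2$, where $\lambda^{(k)}$ is the rate of the permutation on the undirected graph whose weights are the window averages of $(a_{ij}+a_{ji})/2$. Since $\|\bxi\|^2$ drops by $2I_k$ over the window,
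\[
\|\bxi(nT)\|\le\exp\Big(-\frac{T}{(1+\beta T)^2}\sum_{k<n}\lambda^{(k)}\Big)\|\bxi(0)\| .
\]
Each averaged graph is connected by edges of weight at least $\delta/(2T)$, so it has $R(2\nu)\le4\nu T/\delta$. By Theorem \ref{thm:random} and Lemma \ref{lem:C}, for each $k$ the inequality $\lambda^{(k)}\ge2(1+\beta T)^2\rho$ fails with probability at most $p/2$. By Markov's inequality, it fails for more than half of the $n$ windows with probability at most $p$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:range}}

With $\bP_i=\bI-\bJ_i$, the errors satisfy $\dot\bxi_i=\sum_ja_{ij}(t)(\bP_i\bxi_j-\bxi_i)$ and $\bxi_i(0)=-\bP_i\by^\star$. Let $i_0,\dots,i_l=i$ be the successive positions of the walk, read forward in time. Then $-\bxi_i(t)$ is the average over the walk of $\bP_{i_l}\cdots\bP_{i_0}\by^\star$. Indeed, conditioning on the first backward jump shows that this average satisfies the same variation of constants formula.

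Fix the path. At the first occurrence of a node, its row is independent of the vector being projected. The expected squared norm is therefore multiplied by at most $1-\sigma$, as in the randomized Kaczmarz method \cite{sv}. Later occurrences do not increase the norm. Jensen's inequality gives the first claim. For coordinate rows the projectors commute, so the product reduces to one independent factor per distinct node. Each factor has mean $(1-1/m)\bI=(1-\sigma)\bI$. \hfill$\square$

\section{Least Squares Solutions}\label{sec:ls}

Now let $\bz$ be arbitrary and $\by^\star=(\bH\T\bH)^{-1}\bH\T\bz$. Every entry of $\bz$ affects $\by^\star$, so information has to cross the whole graph. A good placement separates this cost from that of the conditioning, because by (\ref{eq:op}) the matrix of the flow (\ref{eq:cp}) can serve as a preconditioner. The idea resembles statistical preconditioning \cite{ssz}, where each node holds many samples; here it holds one. In a \emph{round}, each node exchanges one vector in $\R^m$ with its neighbors.

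\begin{theorem}\label{thm:ls}
Let the graph be fixed, connected and undirected, with $\|\bL\|\le1$. Suppose $N\ge2\cdot10^5\mu$, and put $R=R(2\cdot10^5\mu)$. There is a permutation with the following property. For $0<\tau<1$ and $\ell=\log(2/(\sigma\tau))$, a distributed linear iteration, tuned by $\sigma,R,\lambda_2$ and $\tau$, reaches
\[
\|\bx-\one\otimes\by^\star\|\le\tau\big(\|\bx^0-\one\otimes\by^\star\|+\|\bH\by^\star-\bz\|\big)
\]
for every $\bz$ and every initial value $\bx^0$ within $O\big(\ell\sqrt{R/\sigma}+\ell^2/\sqrt{\lambda_2}\big)$ rounds.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:ls}}

Take $\gamma=1/(2R)$, $\nu=10^5\mu$ and $\theta=10^{-10}$. Distinct nodes have resistance at least $2/\|\bL\|$, so $\gamma\le1$. Lemma \ref{lem:C} gives $\bC_\nu=\gamma\bI$. For the permutation of Theorem \ref{thm:perm}, the matrix $\bM=\bL\otimes\bI+\gamma\bJ$ therefore satisfies $\theta\gamma\,\bI\otimes\bS\preceq\bM\preceq2\bI$.

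Chebyshev polynomials provide a polynomial $q$ of degree $O(\sqrt{R/\sigma})$ with $1/2\le sq(s)\le1$ on $[\theta\gamma\sigma,2]$. Put $\bZ=\theta\gamma\,q(\bM)$ and $\bU=N^{-1/2}\one\otimes\bI$. We have $\bU\T\bJ\bU=\bS$ and $\bU\T\bM^{-1}\bU\succeq(\bU\T\bM\bU)^{-1}=(\gamma\bS)^{-1}$. Hence
\begin{equation}\label{eq:precond}
\|\bZ\|\le1/\sigma,\qquad\tfrac\theta2\,\bS^{-1}\preceq\bU\T\bZ\bU\preceq\bS^{-1}.
\end{equation}
Let $\bW_0=\bU\bU\T$ and $\eta=\theta\tau\sigma^4/120$. Chebyshev polynomials also provide a polynomial $\bW$ in $\bL\otimes\bI$, of degree $O(\ell/\sqrt{\lambda_2})$, with $\bW\bU=\bU$, $\|\bW\|\le1$ and $\|\bW-\bW_0\|\le\eta$. With $\mathbf d_i=z_{\pi(i)}\bh_{\pi(i)}$, iterate
\[
\bx^{k+1}=\bW\big(\bx^k-\bZ\bW(\bJ\bx^k-\mathbf d)\big).
\]
One step takes $O(\sqrt{R/\sigma}+\ell/\sqrt{\lambda_2})$ rounds.

The vector $\br=\bJ(\one\otimes\by^\star)-\mathbf d$ has norm $\|\bH\by^\star-\bz\|$, and $\bW_0\br=0$ by the normal equations. With $\bT=\bW_0(\bI-\bZ\bW_0\bJ)$, the errors thus satisfy
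\[
\|\bxi^{k+1}-\bT\bxi^k\|\le(3\eta/\sigma)\big(\|\bxi^k\|+\|\br\|\big).
\]
The matrix $\bT$ has norm at most $2/\sigma$ and maps into the range of $\bU$. There it acts as $\bI-(\bU\T\bZ\bU)\bS$, which by (\ref{eq:precond}) contracts the norm $(\by\T\bS\by)^{1/2}$ by the factor $1-\theta/2$. So $\|\bT^k\|\le2\sigma^{-3/2}(1-\theta/2)^{k-1}$ for $k\ge1$, and $\sum_{k\ge0}\|\bT^k\|\le5\sigma^{-3/2}/\theta$. Writing $u_k=\|\br\|+\max_{j\le k}\|\bxi^j\|$, we obtain
\[
\|\bxi^k\|\le\|\bT^k\|\,\|\bxi^0\|+\tfrac18\tau\sigma^{3/2}u_k .
\]
Taking maxima gives $u_k\le4\sigma^{-3/2}(\|\bxi^0\|+\|\br\|)$, so the last term is at most half of the required bound. The first term is at most the other half after $O(\ell)$ steps. \hfill$\square$

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1.} Consider the $d$-dimensional torus with $N$ nodes, equal sides and unit weights. Take $\gamma=\infty$ and $2\le\nu\le N/2$; constants may depend on $d$. By symmetry $\bC_\nu=c\bI$, where $c\,g(c/\nu)=1$ and $g(s)=[(\bL+s\bI)^{-1}]_{ii}$. By (\ref{eq:cbound}), $c/\nu\le2d$. Let $\omega(s)$ be $s^{-1/2}$, $\log(2+1/s)$ or $1$ according as $d=1$, $d=2$ or $d\ge3$. For $0<s\le2d$, the usual Fourier estimates bound $g(s)$ from below, and $g(s)-1/(Ns)$ from above, by multiples of $\omega(s)$. Since $\nu/N\le1/2$, it follows that $c\,\omega(c/\nu)\asymp1$, that is, $c\asymp1/\nu$, $1/\log\nu$ or $1$.

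Let $m\ge192$ divide $N$. Theorems \ref{thm:main} and \ref{thm:converse} give the second line of the following table, for $b=24$, and also for $b=1$ if $N\ge24m$.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
standard estimate $\sigma\lambda_2$ & $\sigma/N^2$ & $\sigma/N$ & $\sigma/N^{2/d}$\\
best placement of the worst equation & $\sigma/m$ & $\sigma/\log m$ & $\sigma$
\end{tabular}
\end{center}

\noindent{\bf Example 2.} Redundancy without a good placement does not help. On the same torus let $\phi$ be a cosine eigenvector for $\lambda_2$, with $\|\phi\|=1$ and $\phi_i^2\le2/N$. Give node $i$ the unit row proportional to $(1,t\phi_i)$. As $t\to0$ we have $\sigma\sim t^2/N$ and $\limsup\mu\le3$. The test vector $\bx_i=(-t\phi_i,1)\T$ shows that $\lambda\le2\sigma\lambda_2$ for small $t$. For large $N$ and $\gamma\ge1$, Theorem \ref{thm:perm} rearranges the same rows so that the rate is at least a constant times $\sigma$.

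\medskip
\noindent{\bf Example 3.} The logarithms for random permutations cannot be removed. Take the unit cycle, $\gamma\ge1$, a fixed $m\ge2$, and $N/m$ copies of each coordinate row. As $N\to\infty$, with high probability some arc of order $\log N$ consecutive nodes holds no copy of $\be_1$. A sine profile on this arc in the direction $\be_1$ gives $\lambda=O(\log^{-2}N)$. This matches Theorem \ref{thm:random}, while the best permutation has a rate bounded away from zero.

\section{Conclusions}\label{sec:conclusions}

On a fixed undirected graph with a bounded number of well-placed rows per node, the worst-case speed of the two flows is set by the conductance at the scale of the number of unknowns. For equations with small leverage scores, a permutation achieves the corresponding bound at the scale of the coherence, and a random one comes within logarithms. Two questions remain open: whether the nodes can reach a placement without the logarithmic loss by local exchanges, and what replaces $\Lambda$ for best placements on unbalanced digraphs.

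\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:select}}

Conjugating by $\bB^{-1/2}$, we may assume $\bB=\bI$. Writing $\bA_0$ as a sum of deterministic rank-one matrices of trace at most $1/6$, we may also assume $\bA_0=0$. Let $\bA_k=\E\bw_k\bw_k\T$ and $p_0(y)=\det(\sum_ky_k\bA_k)$ for $y\in\R^n$. A point $y$ is \emph{above the roots} of a polynomial $p$ if $p(u)>0$ for all $u\ge y$. Write $\Phi_p^k=\partial_kp/p$. We use three facts from \cite[Sections 3--5]{mss}.
\begin{itemize}
\item[(a)] The expected characteristic polynomial of $\sum_k\bw_k\bw_k\T$ is $\chi(x)=[\prod_k(1-\partial_k)p_0](x\one)$, and it is real-rooted. The characteristic polynomials of the outcomes, weighted by their probabilities, form an interlacing family. Every interlacing family has a member whose largest root is at most that of the sum.
\item[(b)] The polynomial $p_0$ is real stable. Real stability is preserved by $1-\partial_k$ and, unless the result vanishes identically, by fixing variables at real values.
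\item[(c)] Above the roots of a real stable $p$, each $\Phi_p^k$ is nonincreasing and convex in every coordinate.
\end{itemize}
By (a) and the reflection $x\mapsto-x$, some outcome has smallest eigenvalue at least the smallest root of $\chi$. By (b) and the reflection $y\mapsto-y$, the polynomials $p_j=(1+\partial_j)p_{j-1}$ are real stable. Since $p_0$ is homogeneous, $\chi(x)=\pm p_n(-x\one)$. It thus suffices to show that $-\frac14\one$ is above the roots of $p_n$.

Let $y^j=\frac14\one-\frac12(\be_1+\dots+\be_j)$. We prove by induction that $y^j$ is above the roots of $p_j$ and that $\Phi_{p_j}^k(y^j)\le2/3$ for all $k$. For $j=0$ this holds because $\sum_k\bA_k=\bI$ and $\Phi_{p_0}^k(y^0)=4\,\mathrm{tr}\bA_k$.

For the inductive step write $p=p_{j-1}$. For $u\ge y^{j-1}$, the polynomial $t\mapsto p(u-t\be_j)$ has only real, positive roots $t_l$, and $\sum_l1/t_l=\Phi_p^j(u)\le2/3$ by (c). So every $t_l$ is at least $3/2$. It follows that $y^j$ is above the roots of $p$, that $\Phi_p^j\ge0$ at all points $u\ge y^j$, and, taking the roots for $u=y^{j-1}$, that
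\[
\Phi_p^j(y^j)=\sum_l\frac1{t_l-1/2}\le\frac32\sum_l\frac1{t_l}\le1 .
\]
Since $p_j=p\,(1+\Phi_p^j)$, the point $y^j$ is above the roots of $p_j$. Finally, $\partial_k\Phi_p^j=\partial_j\Phi_p^k\le0$, and convexity gives
\[
\Phi_{p_j}^k(y^j)=\Phi_p^k(y^j)+\frac{\partial_j\Phi_p^k(y^j)}{1+\Phi_p^j(y^j)}\le\Phi_p^k(y^j)+\frac12\,\partial_j\Phi_p^k(y^j)\le\Phi_p^k(y^{j-1})\le\frac23 .
\]
As $y^n=-\frac14\one$, the lemma follows. \hfill$\square$

\end{document}
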